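\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Equaldef}{\overset{\mathrm{def}}{=}}

\title{\LARGE \bf The value of conversation in information disclosure with private preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that can show a user only one of $d$ pieces of content needs to learn what the user cares about. In the game of Vasconcelos and C\^amara, where $d=2$, the user sends one message from an alphabet of size $n$. We determine how much is gained by replacing this message with a conversation that has $n$ possible transcripts. As in that game, the user estimates withheld content by its mean, and we measure the loss in excess of the loss under known preferences. For two sources nothing is gained. For a fixed number $d\geq3$ of independent symmetric sources, with source and preference densities locally bounded away from zero, the excess loss of the best such equilibrium drops from order $n^{-2/(d-1)}$ to order $n^{-d/(d-1)}$, and no further. Order $\log\log n$ rounds are necessary and sufficient to reach this rate. For three sources we find the exact exponent for every fixed number $r$ of rounds: it is $3/2-1/(2^{r+1}-2)$.
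\end{abstract}

\section{Introduction}

A content platform knows which of today's stories are surprising, and its user knows which topics matter. Choosing what to show requires both kinds of information, but the two parties exchange only a few symbols. Vasconcelos and C\^amara \cite{VC} modeled this situation as a game with a common loss, building on the scheduling problem of \cite{VM}. The user reports a private preference with one of $n$ messages, and the platform discloses one of two sources. They showed that there is an equilibrium in which the user reports an interval of preferences, the platform discloses the source with the largest weighted quadratic deviation, and the user estimates the other source by its mean.

In this paper, we ask whether the same communication budget can be put to better use. We allow $d$ sources, and we let the two parties talk for $r$ rounds before the disclosure, provided that the entire exchange has at most $n$ possible transcripts. The protocol of \cite{VC} is the case $r=1$. We keep the mean estimator of \cite{VC}, and we write $R_{n,r}$ for the smallest equilibrium loss in excess of the loss under known preferences.

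For two sources, the best equilibrium of \cite{VC} cannot be improved in this way. Our main contribution is to show that for $d\geq3$ it can be improved by a polynomial factor, and to find the limit of the improvement. For fixed $d\geq 3$ and densities that are locally bounded away from zero, we prove the following.
\begin{enumerate}
\item One round gives $R_{n,1}\asymp n^{-2/(d-1)}$, whereas
\begin{equation}
\inf_r R_{n,r}\asymp n^{-d/(d-1)}.
\end{equation}
The first exponent tends to zero as $d$ grows. The second always exceeds one.
\item No fixed number of rounds attains the second exponent. Order $\log\log n$ rounds are necessary and sufficient for the optimal rate.
\item For $d=3$ and every fixed $r$,
\begin{equation}
R_{n,r}\asymp n^{-3/2+1/(2^{r+1}-2)}.
\end{equation}
Thus every additional round improves the exponent.
\end{enumerate}
The upper bounds do not need the densities to be bounded below. The lower bounds extend to arbitrary estimators when each piece of content is a spherically symmetric vector whose dimension is large enough in terms of $n$.

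The closest earlier results concern scalar private information. Blumrosen, Nisan and Segal \cite{BNS} proved that auctions with $n$ bids per bidder lose order $n^{-2}$, and they bounded the savings from sequential bidding. For two buyers and a bounded number of binary questions, Kos \cite{Kos} showed that it is optimal to put all questions but the last to the same buyer. Our statement for two sources is the counterpart of his. Optimal interval partitions are studied further in \cite{LSZ}. The one-round exponent $2/(d-1)$ is the classical rate for approximating a convex body by polytopes \cite{Dudley,BI}, and we include its proof only for comparison.

Interaction is known to reduce the average number of bits needed to locate a maximum among distributed values \cite{Ren}, and round hierarchies are known for discrete problems such as pointer chasing \cite{NW}. Our lower bounds start from the fooling-set method \cite{KN}, applied to inputs at which all alternatives tie, as Nisan and Segal \cite{NS} do for allocation problems. To our knowledge, the exponent $d/(d-1)$ and the results on rounds are new. The main new step is an inequality that limits how much a single message can refine what has already been said.

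Section II describes the model. Section III constructs the conversations and proves the lower bounds. Section IV illustrates the results for Gaussian sources, and Section V lists what remains open.

\section{Problem setup}

The platform observes $d\geq2$ independent sources $X_1,\ldots,X_d\in\mathbb{R}^\nu$. Each has a density that is spherically symmetric about its mean, which we take to be zero. For $\nu=1$ this is the symmetry assumed in \cite{VC}, and $\nu$ plays no role before Section III-C. Let
\begin{equation}
Z_i\Equaldef\|X_i\|^2,\quad \sigma^2\Equaldef\sum_i\E[Z_i]<\infty,\quad D\Equaldef d-1.
\end{equation}
The user observes a preference $\Theta=(\Theta_1,\ldots,\Theta_d)$, which is independent of the sources and has a density on the probability simplex. We write $[d]=\{1,\ldots,d\}$.

\begin{definition}
An instance is \textit{regular} if the density of $\Theta$ is bounded away from zero on compact subsets of the open simplex, and the density of each $Z_i$ is bounded away from zero on compact subsets of $(0,\infty)$.
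\end{definition}

\subsection{Communication constraints}

A \textit{conversation} with $r$ rounds is a finite rooted tree whose leaves have depth $r$. The parties speak alternately, and the user speaks last. At each node, the speaker selects a child as a measurable function of its private information. A node may have one child, in which case the speaker passes. The leaves are called \textit{transcripts}, and there may be at most $n$ of them. The messages of both parties are therefore charged to the budget.

\subsection{Game sequence}

First the conversation takes place. Then the platform uses the transcript and the sources to choose $S\in[d]$, and it discloses $(S,X_S)$. Finally, the user estimates all the sources. The \textit{mean estimator} sets $\hat X_S=X_S$ and $\hat X_i=0$ for $i\neq S$.

A transcript together with a value of $S$ is an \textit{outcome}. The inputs that lead to a given node or outcome form a product of a set of user inputs and a set of platform inputs. This is the \textit{rectangle property} \cite{KN}.

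\subsection{Loss function}

Both parties incur the loss $\sum_i\Theta_i\|X_i-\hat X_i\|^2$. Under the mean estimator, a platform that knew $\Theta$ would disclose the source maximizing $\Theta_iZ_i$. The smallest \textit{excess loss} is
\begin{equation}\label{eq:R}
R_{n,r}\Equaldef\inf\ \E\Big[\max_i\Theta_iZ_i-\Theta_SZ_S\Big],
\end{equation}
where the infimum is over all conversations with $r$ rounds and at most $n$ transcripts, and over all policies.

\subsection{Solution concept}

A \textit{plan} specifies a party's move wherever it acts, including the disclosure in the case of the platform.

\begin{definition}
For a given tree, the policies and the estimator form a \textit{Bayesian Nash Equilibrium} (BNE) if each party's plan minimizes its conditional expected loss for every value of its private information, and the estimator agrees with Bayes's rule.
\end{definition}

\begin{remark}
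Fixing the mean estimator isolates the problem of choosing the right content. For scalar sources this is a real restriction. The platform could describe the content in its messages, and numerical results indicate that even the choice of $S$ can be used for this purpose \cite{VZ}. Proposition \ref{prop:other} bounds this effect for high-dimensional content.
\end{remark}

\section{Main Results}

We first check that \eqref{eq:R} is an equilibrium loss, and then settle the case of two sources.

\begin{proposition}\label{prop:bne}
The infimum in \eqref{eq:R} is attained by a BNE with the mean estimator, in which the platform's policy depends on the sources only through $Z=(Z_1,\ldots,Z_d)$.
\end{proposition}

\begin{proof}
There are finitely many trees, so fix one. Let the user choose plan $e$ with probability $\psi(e\mid\Theta)$, and let the platform choose plan $f$ with probability $\gamma(f\mid X)$. If $s(e,f)$ is the resulting disclosure, then $\E[\Theta_SZ_S]$ equals
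\begin{equation}
\sum_{e,f}\E\big[\Theta_{s(e,f)}\psi(e\mid\Theta)\big]\,\E\big[Z_{s(e,f)}\gamma(f\mid X)\big].
\end{equation}
This is a continuous function of finitely many moments, which range over a compact set by weak-$*$ compactness. Hence the maximum is attained.

Starting from a maximizer, replace $\gamma$ by a pure best response that depends only on $Z$, and then replace $\psi$ by a pure best response. The pair is still a maximizer, so $\gamma$ is a best response for almost every $Z$. Correcting it on a null set changes no moment. For any plan of the user, the outcome is now independent of the directions $X_i/\|X_i\|$. These are uniform, mutually independent and independent of $(\Theta,Z)$, so each withheld source has conditional mean zero.
\end{proof}

In this equilibrium the platform almost surely discloses a source maximizing $\E[\Theta_i\mid\text{transcript}]\,Z_i$, which is the weighted-quadratic rule of \cite{VC}. For $d=2$ and $r=1$, its loss is that of the planner's equilibrium in \cite[Theorem 2]{VC}.

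\begin{proposition}\label{prop:two}
If $d=2$, then $R_{n,r}=R_{n,1}$ for all $n$ and $r$.
\end{proposition}

\begin{proof}
We show by induction on the tree that, on any rectangle of inputs, a tree with $n$ leaves does no better than a report of one of at most $n$ intervals containing $\Theta_1$. This is clear for a leaf. Otherwise, apply the hypothesis to the subtrees of the root, which have $n_1,n_2,\ldots$ leaves.

If the platform speaks at the root, use the common refinement of the interval partitions. It has at most $1+\sum_i(n_i-1)\leq n$ intervals. If the user speaks, the subtrees supply at most $n$ disclosure rules. The expected loss of each is affine in $\Theta_1$, so letting the user select the best rule gives at most $n$ intervals.
\end{proof}

Below, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. A constant $C_r$ may also depend on $r$.

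\subsection{Shortlist Conversations}

The first lemma is a version of the classical approximation bound of \cite{Dudley,BI}.

\begin{lemma}\label{lem:convex}
Let $U\subseteq[0,1]^j$ with $j\geq1$. For $u\in U$, let $\phi_u$ be an affine function with gradient $g_u\in[-1,1]^j$, and suppose that $\phi_u(u)\geq\phi_{u'}(u)$ for all $u,u'\in U$. For every integer $m\geq1$ there is a set $U'\subseteq U$ of at most $m$ points such that
\begin{equation}
\phi_u(u)-\max_{u'\in U'}\phi_{u'}(u)\leq 9j\,m^{-2/j},\quad u\in U.
\end{equation}
\end{lemma}

\begin{proof}
Divide $[-1,2]^j$ into $\lfloor m^{1/j}\rfloor^j$ equal cubes, of side at most $6m^{-1/j}$. For each cube containing a point $u'+g_{u'}$, put one such $u'$ in $U'$. If $u+g_u$ lies in the same cube, then $\phi_{u'}(u')\geq\phi_u(u')$ gives
\begin{align*}
\phi_u(u)-\phi_{u'}(u)&\leq\langle g_u-g_{u'},u-u'\rangle\\
&\leq\tfrac14\|(u+g_u)-(u'+g_{u'})\|^2,
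\end{align*}
which is at most $9jm^{-2/j}$.
\end{proof}

After taking logarithms, the parties must maximize a sum. We first study this problem on a bounded region.

\begin{definition}
A \textit{local problem} consists of a set $J\subseteq[d]$ of $j+1$ sources, a price $t>0$, and two finite measures on $\mathbb{R}^J$ with masses $p$ and $q$. They govern the user's input $a$ and the platform's input $b$. The \textit{cost} of a conversation that selects $S\in J$ is its number of transcripts plus
\begin{equation}
\frac1t\iint\Big(\max_{i\in J}(a_i+b_i)-(a_S+b_S)\Big),
\end{equation}
where the integral is with respect to the product measure. A set of inputs has \textit{width} $\delta$ if every difference of two coordinates varies by at most $\delta$ over the set. Given $\delta$, let $M\Equaldef\max\{1,pq\delta/t\}$.
\end{definition}

Adding a constant to all coordinates of an input changes nothing. We may therefore set one coordinate to zero, so that a set of width $\delta$ lies in a cube of side $\delta$ in $\mathbb{R}^j$.

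Suppose that the user's inputs have width $\delta$ and $j\geq1$. Let $\phi_a(a')$ be the average over $b$ of $a'_s+b_s-\max_ib_i$, where $s$ is the best source for $(a,b)$. After rescaling by $\delta$, Lemma \ref{lem:convex} gives a one-round conversation of cost at most $m+CMm^{-2/j}$. With $m=\lceil M^{j/(j+2)}\rceil$, we get
\begin{equation}\label{eq:one}
\text{one-round cost}\leq CM^{j/(j+2)}.
\end{equation}

Our conversations repeat the following \textit{shortlist step}, in which the roles of the parties can be exchanged. The speaker's inputs $a$ have width $\delta$. Their cube is divided into $K^j$ equal cells, each of width $2\delta/K$. The speaker names its cell $Q$, with center $a^Q$. The listener replies with the shortlist
\begin{equation}
J'=\Big\{i\in J: a_i^Q+b_i\geq\max_{k\in J}(a_k^Q+b_k)-\frac{2\delta}{K}\Big\}.
\end{equation}
The step has three properties.
\begin{itemize}
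\item[(S1)] The best source is in $J'$ for every $a\in Q$.
\item[(S2)] Given $(Q,J')$, the inputs of both parties have width $4\delta/K$ in the coordinates $J'$.
\item[(S3)] A given $b$ replies $J'=J$ to at most $5^j$ cells. If $j=2$, it replies with a given pair to at most $5K$ cells.
\end{itemize}
Property (S1) follows from the width of $Q$. The other two hold because $|a_i^Q-a_k^Q+b_i-b_k|\leq2\delta/K$ for $i,k\in J'$, and the centers form a grid of spacing $\delta/K$.

\begin{lemma}\label{lem:many}
Let $\beta_j\Equaldef j/(2j+1)$. If the user's inputs have width $\delta$, there is a conversation of cost at most $CM^{\beta_j}$ with at most $C\ln(2+\ln M)$ rounds.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ the cost is one. Let $j\geq1$ and $\beta=\beta_{j-1}<1/2$. A cell of \textit{level} $l$ is a cell of the shortlist step with $K=2^l$. For such a cell $Q$, let $p_Q$ be its mass, let $q_Q$ be the mass of the inputs $b$ that would reply $J$ to it, and put
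\begin{equation}
M_Q=p_Qq_Q2^{-l}\delta/t.
\end{equation}
Call $Q$ \textit{heavy} if $M_Q>1$, which requires $l<\log_2M$. Let $l^\star=(\log_2M)/(2j+1)$. We use only the levels
\begin{equation}
l_0=0,\qquad l_{m+1}=l_m+1+\Big\lfloor\frac{|l_m-l^\star|}{4j^2}\Big\rfloor.
\end{equation}

Start with the cell of level zero. At the current cell $Q$, the platform announces its shortlist $J'$.
\begin{itemize}
\item If $J'\neq J$, continue on $J'$ by the induction hypothesis. By (S1), nothing is lost by this restriction.
\item If $J'=J$ and $Q$ is not heavy, stop and select the source maximizing $a_i^Q+b_i$. This transcript costs at most $1+2M_Q\leq3$.
\item Otherwise, the user names its cell at the next level, and the step is repeated.
\end{itemize}

Consider a child of a heavy cell $Q$. Every smaller problem that starts at this child has masses at most $p_Q$ and $q_Q$, and so has parameter at most $M_Q$. The first two cases at the child therefore cost at most $CM_Q^\beta$ in total. At the root they cost at most $CM^\beta$. A heavy cell of level $l$ has at most $2^{j+|l-l^\star|/(4j)}$ children. Hence the total cost is at most
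\begin{equation}\label{eq:total}
CM^\beta+C\sum_{l\geq0}2^{|l-l^\star|/(4j)}\,W_l,
\end{equation}
where $W_l$ is the sum of $M_Q^\beta$ over the heavy cells of level $l$.

By (S3) and the Cauchy--Schwarz inequality, the cells of level $l$ satisfy $\sum_QM_Q^{1/2}\leq C(2^{-l}M)^{1/2}$. Since $M_Q^\beta\leq M_Q^{1/2}$ for heavy cells,
\begin{equation}
W_l\leq C(2^{-l}M)^{1/2}.
\end{equation}
Since there are $2^{jl}$ cells, H\"older's inequality also gives
\begin{equation}
W_l\leq C2^{jl(1-2\beta)}(2^{-l}M)^\beta=C2^{l/(2j-1)}M^\beta.
\end{equation}
At $l=l^\star$, both bounds equal $CM^{\beta_j}$. Using the first above $l^\star$ and the second below it, we obtain
\begin{equation}
W_l\leq CM^{\beta_j}2^{-|l-l^\star|/(2j)}.
\end{equation}
Thus \eqref{eq:total} is at most $CM^{\beta_j}$.

The distance $|l_m-l^\star|$ shrinks geometrically until $l_m$ passes $l^\star$, and then grows geometrically. So at most $C\ln(2+\ln M)$ of the levels used lie below $\log_2M$. The smaller problems have parameter at most $2M$, and the bound on rounds follows by induction.
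\end{proof}

With few rounds, both parties must refine their descriptions. Define
\begin{equation}
\mu_r\Equaldef\frac{2^r-1}{5\cdot2^{r-1}-3}\in\Big(\frac25,\frac12\Big],\qquad \chi_r\Equaldef\frac{3\mu_r-1}{2}.
\end{equation}
For $r\geq2$ we have $\mu_r=(7\mu_{r-1}-2)/(15\mu_{r-1}-4)$, and consequently
\begin{equation}\label{eq:balance}
2\chi_r\leq\mu_r=\frac{1+2\chi_r}{3}=\mu_{r-1}+(2-5\mu_{r-1})\chi_r.
\end{equation}

\begin{lemma}\label{lem:three}
If $j=2$ and the inputs of both parties have width $\delta$, there is an $r$-round conversation of cost at most $C_rM^{\mu_r}$.
\end{lemma}

\begin{proof}
The case $r=1$ is \eqref{eq:one}. For $r\geq2$, the first speaker performs a shortlist step. In the second round, the listener sends $J'$ together with the first message of an $(r-1)$-round conversation for the remaining problem. If $|J'|=3$, this conversation is given by (S2) and induction. If $|J'|=2$, the parties pass until the last round and use \eqref{eq:one}, with exponent $1/3$. If $|J'|=1$, the cost is one.

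Fix $J'$, and let $p_Q$ and $q_Q$ be the masses of the speaker's and the listener's inputs that produce $(Q,J')$. The remaining problem has parameter $\max\{1,4p_Qq_Q\delta/(Kt)\}$. For $\mu\leq1/2$, H\"older's inequality gives
\begin{equation}
\sum_Q(p_Qq_Q)^\mu\leq K^{2-4\mu}\Big(\sum_Qp_Q\sum_Qq_Q\Big)^\mu.
\end{equation}
By (S3), the product of the two sums is at most $5Kpq$ for a pair, and at most $25pq$ for $J'=J$. The total cost is therefore at most
\begin{equation}\label{eq:step}
C_r\Big(K^2+K^{\frac23}\Big(\frac{pq\delta}{t}\Big)^{\frac13}+K^{2-5\mu_{r-1}}\Big(\frac{pq\delta}{t}\Big)^{\mu_{r-1}}\Big).
\end{equation}
Take $K=\lceil M^{\chi_r}\rceil$ and use \eqref{eq:balance}.
\end{proof}

Note that \eqref{eq:step} uses only the width of the first speaker's inputs, and that its last term comes from the case $J'=J$.

\begin{theorem}[Achievability]\label{thm:upper}
For every instance and every $n\geq1$:
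\begin{itemize}
\item[A.] $R_{n,1}\leq C\sigma^2n^{-2/(d-1)}$.
\item[B.] $R_{n,r}\leq C\sigma^2n^{-d/(d-1)}$ if $r\geq C\ln\ln(n+2)$.
\item[C.] If $d=3$, then $R_{n,r}\leq C_r\sigma^2n^{-3/2+1/(2^{r+1}-2)}$ for every $r\geq1$.
\end{itemize}
\end{theorem}

\begin{proof}
For A, parameterize the simplex by its first $D$ coordinates. Apply Lemma \ref{lem:convex} to $\phi_\theta(\theta')=\E[\theta'_sZ_s]/\sigma^2$, where $s$ maximizes $\theta_iZ_i$. This also proves C for $r=1$.

For the rest, let $a_i=\ln\Theta_i$ and $b_i=\ln(Z_i/\sum_kZ_k)$, and reweight the law of $Z$ by the density $\sum_kZ_k/\sigma^2$. Then $a$ and $b$ are independent and have nonpositive entries. The excess loss divided by $\sigma^2$ is the expectation of
\begin{equation}\label{eq:exp}
\max_ie^{a_i+b_i}-e^{a_S+b_S}.
\end{equation}
Define the cost as the number of transcripts plus $1/t$ times this expectation. Suppose that cost $C't^{-\beta}$ is achievable for every $t\in(0,1]$. For $n\geq C'$, the choice $t=(C'/n)^{1/\beta}$ gives at most $n$ transcripts and excess loss at most $\sigma^2tn$, which has order $\sigma^2n^{1-1/\beta}$. For $n<C'$ the trivial bound $\sigma^2$ suffices. Since
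\begin{equation}
\frac1{\beta_D}-1=\frac{d}{d-1},\qquad\frac1{\mu_r}-1=\frac32-\frac1{2^{r+1}-2},
\end{equation}
it remains to achieve $\beta=\beta_D$ in B and $\beta=\mu_r$ in C.

Call the first speaker's input $a$, the other case being symmetric. Let $H=\lceil\ln(d/t)\rceil+1$. The first message includes the \textit{class} $k$, defined by $k_i=\min\{\lfloor-a_i\rfloor,H\}$. The set $J=\{i:k_i<H\}$ is nonempty, and on $J$ the class has width $2$. Sources outside $J$ have $e^{a_i+b_i}\leq t$, so ignoring them adds at most one to the total cost.

Within $J$, the quantity \eqref{eq:exp} is at most $\max_{i\in J}e^{a_i+b_i}\leq1$ times the integrand of the local problem. If a shortlist step returns $J'=[d]$, then all the sums $a_i+b_i$ are within a constant of each other. In that case the factor is at most $C\omega_k$, where
\begin{equation}
\omega_k\Equaldef\exp\big(-\max_ik_i\big),
\end{equation}
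and we may use the price $t/(C\omega_k)$. There are at most $(H+1)^d$ classes. For each $\eta>0$, the sum $\sum_k\omega_k^\eta$ is at most $\sum_{i\geq0}(i+1)^de^{-\eta i}$, which is finite and independent of $H$.

For B, the user sends its class, and the platform replies with the shortlist for $K=1$. They then follow Lemma \ref{lem:many}. The cost is at most
\begin{equation}
C(H+1)^dt^{-\beta_{D-1}}+C\sum_k(\omega_k/t)^{\beta_D}\leq Ct^{-\beta_D},
\end{equation}
and there are at most $C\ln(2+\ln(1/t))$ rounds.

For C with $r\geq2$, the first speaker sends its class and its cell in one message, and the parties continue as in Lemma \ref{lem:three}. If $|J|\leq2$, take $K=1$, at a cost of at most $Ct^{-1/3}$. If $|J|=3$, take $K=\lceil(\omega_k/t)^{\chi_r}\rceil$. By \eqref{eq:step}, this class costs at most
\begin{equation*}
C_r\big(K^2+K^{2/3}t^{-1/3}+K^{2-5\mu_{r-1}}(\omega_k/t)^{\mu_{r-1}}\big).
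\end{equation*}
By \eqref{eq:balance} and $2-5\mu_{r-1}<0$, this is at most $C_r(t^{-1/3}+\omega_k^{2\chi_r/3}t^{-\mu_r})$. Since $\mu_r>1/3$, the sum over classes is at most $C_rt^{-\mu_r}$.
\end{proof}

\subsection{Lower Bounds}

Consider a regular instance and any conversation with at most $n$ transcripts. For $i\leq D$, put
\begin{equation}
u_i=\ln(\Theta_i/\Theta_d),\qquad v_i=\ln(Z_d/Z_i),
\end{equation}
and set $u_d=v_d=0$. Then $\Theta_iZ_i=\Theta_dZ_de^{u_i-v_i}$. Define
\begin{equation}
\Delta(u,v)\Equaldef\max_{i\in[d]}(u_i-v_i)-(u_S-v_S)\geq0.
\end{equation}
On the box where $u,v\in[0,1]^D$ and $Z_d\in[1,2]$, the density of $(u,v,Z_d)$ is bounded below. There the integrand in \eqref{eq:R} is at least $c\Delta$. By averaging, we can fix $Z_d$ and the directions of the sources so that the excess loss is at least $c_0\varepsilon$, where
\begin{equation}
\varepsilon\Equaldef\int_{[0,1]^D}\int_{[0,1]^D}\Delta(u,v)\,du\,dv.
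\end{equation}
Here and below, $c_0>0$ depends only on the laws of $\Theta$ and $Z$. The inputs of the two parties are now $u$ and $v$. We write $\varepsilon_o$ for the part of $\varepsilon$ contributed by an outcome $o$, and $|\cdot|$ for Lebesgue measure.

All sources tie when $u=v$. For a node or outcome $h$, let
\begin{equation}
\Omega_h\Equaldef\{z\in[0,1]^D:\text{the input }(z,z)\text{ leads to }h\}.
\end{equation}

\begin{theorem}[Converse]\label{thm:lower}
For a regular instance and all $n,r\geq1$,
\begin{equation}
R_{n,r}\geq c_0n^{-d/(d-1)},\qquad R_{n,1}\geq c_0n^{-2/(d-1)}.
\end{equation}
\end{theorem}

\begin{proof}
A cube of volume $|A|/2$ misses at least half of a set $A\subseteq[0,1]^D$. Hence, for $m\in\{1,2\}$,
\begin{equation}\label{eq:spread}
\int_A\int_A\|z-z'\|_\infty^m\,dz\,dz'\geq c|A|^{2+m/D}.
\end{equation}
If $z,z'\in\Omega_o$, then $(z,z')$ and $(z',z)$ both lead to $o$. The terms involving $S$ cancel, so
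\begin{equation}
\Delta(z,z')+\Delta(z',z)\geq\|z-z'\|_\infty.
\end{equation}
Thus $\varepsilon_o\geq c|\Omega_o|^{2+1/D}$. The at most $dn$ sets $\Omega_o$ partition the cube, and convexity gives $\varepsilon\geq cn^{-1-1/D}$.

Now let $r=1$, and let $A$ be the set of $u\in[0,1/2]^D$ that send a given message. Take $u,u'\in A$ with $u'_j-u_j=\|u-u'\|_\infty=\rho$. Let $v_j$ lie in the middle third of $[u_j,u'_j]$, and let $v_i\geq3/4$ for the other $i\leq D$. If $S=d$, then $\Delta(u',v)\geq\rho/3$. If $S\neq d$, then $\Delta(u,v)\geq\rho/3$. It follows that $\int(\Delta(u,v)+\Delta(u',v))\,dv\geq c\rho^2$. By \eqref{eq:spread}, this message contributes at least $c|A|^{1+2/D}$ to $\varepsilon$. Summing over the messages gives $\varepsilon\geq cn^{-2/D}$.
\end{proof}

We now take the number of rounds into account. Let $d\geq3$ and
\begin{equation}
\kappa\Equaldef\frac{D-1}{D}=\frac{d-2}{d-1}.
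\end{equation}
Let $h_k(z)$ be the node reached on input $(z,z)$ after $k$ rounds. Let $\lambda_k^j(z)$ be the length of the intersection of $\Omega_{h_k(z)}$ with the line through $z$ parallel to the $j$th axis. In particular, $\lambda_0^j=1$.

The next lemma says that these lengths cannot fall too quickly. The idea is that after a very detailed message, the listener is often able to rule out source $j$. The contest among the other sources must then be settled separately for each such message, which uses up transcripts.

\begin{lemma}\label{lem:key}
Fix $k\in[r]$, $j\in[D]$ and $\tau,\tau'>0$. Let $\mathcal{H}$ be a set of nodes of depth $k$, with at most $N$ outcomes below them in total. Then the set
\begin{equation*}
\Gamma=\{z:h_k(z)\in\mathcal{H},\ \lambda_{k-1}^j(z)\geq\tau,\ \lambda_k^j(z)\leq\tau'\}
\end{equation*}
satisfies
\begin{equation}\label{eq:key}
|\Gamma|\leq C\big(\varepsilon\,(N\tau')^{1/\kappa}/\tau\big)^{1/6}.
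\end{equation}
\end{lemma}

\begin{proof}
We may add the condition $\lambda_{k-1}^j(z)<2\tau$ to the definition of $\Gamma$. The general case follows by summing \eqref{eq:key} over $\tau,2\tau,4\tau,\ldots$.

Write $z=(x,y)$, where $y$ is the $j$th coordinate and $x\in[0,1]^{D-1}$. Suppose that the user speaks in round $k$, and define
\begin{multline}\label{eq:T}
T=\big\{(x,y,y'):(x,y)\in\Gamma,\\ (x,y')\in\Omega_{h_{k-1}(x,y)},\ y\leq y'\big\}.
\end{multline}
A triple represents the input in which the speaker holds $(x,y)$ and the listener holds $(x,y')$. If the platform speaks in round $k$, require $y\geq y'$ instead. In either case $u_i=v_i$ for $i\neq j$, and $u_j\leq v_j$.

Consider a section of $\Omega_h$ in direction $j$, where $h$ has depth $k-1$. The points that have less than a fraction $|\Gamma|/2$ of this section on the required side make up a fraction $|\Gamma|/2$ of it. Over all sections, these points have measure $|\Gamma|/2$. Every other point of $\Gamma$ admits a set of $y'$ of length at least $\tau|\Gamma|/2$. Therefore,
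\begin{equation}\label{eq:Tsize}
|T|\geq\tau|\Gamma|^2/4.
\end{equation}

By the rectangle property, the input represented by a triple reaches $h_{k-1}(x,y)$. The speaker then moves to $h_k(x,y)\in\mathcal{H}$. Hence $T$ splits into at most $N$ sets $T_o$ according to the outcome. An outcome determines its ancestors at depths $k$ and $k-1$. So, for each $x$, the section of $T_o$ is contained in the product of a set of $y$ of length at most $\tau'$ and a set of $y'$ of length at most $2\tau$.

Take two triples $(x_1,y_1,y_1')$ and $(x_2,y_2,y_2')$ in $T_o$, representing inputs $(u^1,v^1)$ and $(u^2,v^2)$. The crossed inputs also lead to $o$. Since
\begin{equation*}
(u^1_S-v^2_S)+(u^2_S-v^1_S)=(u^1_S-v^1_S)+(u^2_S-v^2_S)\leq0,
\end{equation*}
we obtain
\begin{equation}\label{eq:cross}
\Delta(u^1,v^2)+\Delta(u^2,v^1)\geq\|x_1-x_2\|_\infty.
\end{equation}

Integrate \eqref{eq:cross} over $T_o\times T_o$. One term on the left does not depend on $(y_1',y_2)$, and the other does not depend on $(y_1,y_2')$. Integrating out these variables shows that the left side is at most $4\tau\tau'\varepsilon_o$.

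On the right, for fixed $x_1$, the triples with $\|x_2-x_1\|_\infty\leq\rho$ have measure at most $2\tau\tau'(2\rho)^{D-1}$. Choose $\rho$ so that this equals $|T_o|/2$. The right side is then at least $\rho|T_o|^2/2$. As $1+1/(D-1)=1/\kappa$, we get
\begin{equation}
\varepsilon_o\geq c\,|T_o|^{1+1/\kappa}(\tau\tau')^{-1/\kappa}.
\end{equation}
Sum over the outcomes, and use convexity, \eqref{eq:Tsize} and $1/\kappa\leq2$:
\begin{equation*}
\varepsilon\geq c\,|T|^{1+1/\kappa}(N\tau\tau')^{-1/\kappa}\geq c\,|\Gamma|^6\,\tau\,(N\tau')^{-1/\kappa}.
\end{equation*}
This is \eqref{eq:key}.
\end{proof}

We also need the Loomis--Whitney inequality \cite{LW}: if the $D$ projections of a measurable set $A\subseteq\mathbb{R}^D$ onto the coordinate hyperplanes lie in sets of measure at most $m$, then $|A|^{D-1}\leq m^D$.

\begin{theorem}[Rounds]\label{thm:rounds}
For a regular instance with $d\geq3$, and all $n,r\geq1$, we have $R_{n,r}\geq c_0r^{-6}n^{-\alpha_r}$, where
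\begin{equation}
\alpha_r\Equaldef\frac{d}{d-1}-\frac{\kappa^{r-1}}{(d-1)^2(1-\kappa^r)}.
\end{equation}
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:lower} shows that $\varepsilon>0$. Let $N=dn$ and $\bar\varepsilon=C_1r^6\varepsilon$, where $C_1\geq1$ will depend only on $d$. Define
\begin{equation}\label{eq:rec}
\tau_0=1,\qquad\tau_k=N^{-1}(\tau_{k-1}/\bar\varepsilon)^\kappa.
\end{equation}
By Lemma \ref{lem:key}, the set where $\lambda_{k-1}^j\geq\tau_{k-1}$ and $\lambda_k^j\leq\tau_k$ has measure at most $C(\varepsilon/\bar\varepsilon)^{1/6}$. Choose $C_1$ so that this is at most $1/(4Dr)$. Outside a set of measure at most $1/4$, we then have
\begin{equation}\label{eq:long}
\lambda_k^j(z)\geq\tau_k\quad\text{for all }j\in[D],\ 0\leq k\leq r.
\end{equation}

Next, let $\lambda(z)=\min_j\lambda_r^j(z)$. For a transcript $h$ with $|\Omega_h|>0$, define $\rho$ by $\rho^D=4^{D-1}|\Omega_h|$. Each projection of $\{z\in\Omega_h:\lambda(z)>\rho\}$ lies in a set of measure at most $|\Omega_h|/\rho$. By the Loomis--Whitney inequality, this subset of $\Omega_h$ has measure at most $|\Omega_h|/4$. So, outside another set of measure at most $1/4$,
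\begin{equation}\label{eq:big}
|\Omega_{h_r(z)}|\geq4^{1-D}\lambda(z)^D.
\end{equation}

The points satisfying \eqref{eq:long} and \eqref{eq:big} have measure at least $1/2$. Group them by a direction $j$ that attains $\lambda(z)$, and by the value $\ell\in\{\tau_r,2\tau_r,4\tau_r,\ldots\}$ with $\ell\leq\lambda(z)<2\ell$. By \eqref{eq:big}, one group meets at most $4^{D-1}\ell^{-D}$ transcripts, each of which has at most $d$ outcomes. Apply Lemma \ref{lem:key} to these transcripts, with $k=r$, $\tau=\tau_{r-1}$ and $\tau'=2\ell$. Since $(\ell^{1-D})^{1/\kappa}=\ell^{-D}$, the group has measure at most $C(\varepsilon\ell^{-D}/\tau_{r-1})^{1/6}$. Summing over $j$ and $\ell$ gives
\begin{equation}\label{eq:end}
\bar\varepsilon\geq\varepsilon\geq c\,\tau_{r-1}\tau_r^D.
\end{equation}

The solution of \eqref{eq:rec} is $\tau_k=(N^{-D}\bar\varepsilon^{\,1-D})^{1-\kappa^k}$. Put
\begin{equation}
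F=(1-\kappa^{r-1})+D(1-\kappa^r)=D+1-D\kappa^{r-1}.
\end{equation}
Then \eqref{eq:end} becomes $\bar\varepsilon^{\,1+(D-1)F}\geq cN^{-DF}$. Finally,
\begin{equation*}
1+(D-1)F=D^2(1-\kappa^r)\geq1,\qquad\frac{DF}{D^2(1-\kappa^r)}=\alpha_r.
\end{equation*}
Hence $\bar\varepsilon\geq cn^{-\alpha_r}$, with $c$ independent of $r$.
\end{proof}

\begin{corollary}\label{cor:main}
Fix a regular instance with $d\geq3$.
\begin{itemize}
\item[A.] We have $\inf_rR_{n,r}\asymp n^{-d/(d-1)}$. Order $\ln\ln n$ rounds are necessary and sufficient to attain this rate.
\item[B.] If $d=3$, then $R_{n,r}\asymp n^{-3/2+1/(2^{r+1}-2)}$ for every fixed $r$.
\end{itemize}
\end{corollary}

\begin{proof}
The rate and the sufficiency in A follow from Theorems \ref{thm:upper} and \ref{thm:lower}. If $r=r(n)$ attains the rate, Theorem \ref{thm:rounds} gives $\kappa^{r-1}\ln n=O(\ln(2r))$. This forces
\begin{equation}
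r\geq(1-o(1))\,\frac{\ln\ln n}{\ln(1/\kappa)}.
\end{equation}
For $d=3$ we have $\kappa=1/2$ and $\alpha_r=3/2-1/(2^{r+1}-2)$, which matches Theorem \ref{thm:upper}.C.
\end{proof}

\begin{remark}\label{rem:bits}
The results can also be read in bits. By Kraft's inequality, a move from a node with $n'$ transcripts below it to a child with $n''$ can be encoded in $\lceil\log_2(n'/n'')\rceil$ bits. Every transcript then takes at most $\log_2n+r$ bits. Conversely, $m$ bits allow at most $2^m$ transcripts. In a regular instance, the worst-case number of bits needed for excess loss $\xi$, counting both directions, is therefore
\begin{equation}
(1-1/d)\log_2(1/\xi)+O(\log\log(1/\xi)).
\end{equation}
A single message needs $\frac{d-1}{2}\log_2(1/\xi)+O(1)$ bits.
\end{remark}

\subsection{Other Estimators}

\begin{proposition}\label{prop:other}
For any conversation with at most $n$ transcripts and any policies, no estimator improves on the expected loss of the mean estimator by more than $dn\sigma^2/\nu$.
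\end{proposition}

\begin{proof}
Write $X_i=\sqrt{Z_i}\,U_i$, with $U_i$ uniform on the unit sphere. Condition on $\Theta$, $Z$ and all $U_k$ with $k\neq i$. The outcome divides the values of $U_i$ into at most $dn$ events. On such an event $B$ with $S\neq i$, the estimate of $X_i$ is constant. The best constant improves on zero by
\begin{equation}
\Theta_iZ_i\,\|\E[U_i\mathbf{1}_B]\|^2/\mathbf{P}(B)\leq\Theta_iZ_i/\nu.
\end{equation}
The inequality follows from Cauchy--Schwarz, because $\E[\langle e,U_i\rangle^2]=1/\nu$ for every unit vector $e$. Sum over $B$ and $i$, and take expectations.
\end{proof}

By Proposition \ref{prop:bne}, $R_{n,r}$ depends on the sources only through the law of $Z$. With this law fixed and $\nu\geq2dn\sigma^2/R_{n,r}$, Theorems \ref{thm:lower} and \ref{thm:rounds} therefore hold for all estimators and all equilibria, with the same benchmark and with $c_0$ halved.

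\section{Example}

Add a third source to the example of \cite{VC}, so that $X_i\sim\mathcal{N}(0,i)$ for $i\in\{1,2,3\}$, and let $\Theta$ be uniform on the simplex. This instance is regular. By Corollary \ref{cor:main}, $R_{n,r}\asymp n^{-\alpha_r}$ with the following exponents.
\begin{center}
\begin{tabular}{c|ccccc}
rounds & $1$ & $2$ & $3$ & $4$ & unlimited\\ \hline
exponent & $1$ & $4/3$ & $10/7$ & $22/15$ & $3/2$
\end{tabular}
\end{center}
Two thirds of the possible gain in the exponent comes from one question by the platform. In the conversation of Theorem \ref{thm:upper}.C, the platform reports $\ln(Z_1/Z_3)$ and $\ln(Z_2/Z_3)$ on a grid whose spacing near the origin has order $n^{-1/3}$. The user answers with the sources that can still be best, and describes its preference among those sources only.

With ten Gaussian sources, Remark \ref{rem:bits} shows that each halving of the excess loss asymptotically costs $4.5$ bits with a single message, and $0.9$ bits with a conversation.

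\section{Conclusions and Future work}

Under the mean estimator, the one-message protocol of \cite{VC} makes the best use of its budget when there are two sources. In regular instances with more sources it does not. A conversation with the same number of transcripts reaches excess loss of order $n^{-d/(d-1)}$ in equilibrium, and this rate cannot be improved. Reaching it takes order $\log\log n$ rounds, and for three sources we have found the exponent for each number of rounds.

For $d\geq4$ and fixed $r\geq2$, the exact exponent remains open. Theorem \ref{thm:rounds} keeps it below $d/(d-1)$, but for these $d$ that bound is already loose at $r=1$. We have not optimized the dependence of the constants on $d$. Other natural questions concern preferences that are correlated with the content, and low-dimensional sources when the platform may also use its messages to describe the content.

\end{document}
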